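\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cc}{\mathbb C}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Zm}{\mathsf Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
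\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\Cl}{\mathfrak C(\delta,\Delta)}
\newcommand{\Ell}{\mathfrak E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\tp}{\mathsf T}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Spectral Ellipses for the Physical-Measure Hessian\\ in Recursive Linear--Quadratic Control of Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic linear--quadratic (LQ) problem with a linear recursive cost becomes an ordinary LQ problem under an equivalent measure $\Qq$. We ask where the spectrum of its Hessian lies when the Hessian acts on controls that are square integrable under the physical measure $\Pp$. The system is a finite-horizon, finite-activity jump diffusion with bounded random coefficients. The Brownian and jump coefficients $\beta,\eta$ of the cost generator are bounded and deterministic, with $\inf(1+\eta)>0$. If the spectrum under $\Qq$ lies in $[\delta,\Delta]$, then the physical spectrum lies in the filled Bernstein ellipse with foci $\delta,\Delta$ and parameter $\exp(\frac12\|\log(1+\eta)\|_\infty)$, whatever $\beta$ is. For $\eta\ne0$ no smaller closed set serves for all such problems, and with finitely many marks a problem with two states and one control fills the ellipse. For $\delta>0$ and $K=\Delta/\delta>1$, the Hamiltonian system is well posed in $L^2(\Pp)$ for every such problem if and only if $|\log(1+\eta)|<2\log\frac{\sqrt K+1}{\sqrt K-1}$ for almost every mark. Beyond the upper limit for $\eta$, a uniformly convex problem can have square-integrable extremals that are not optimal. The lower limit is the exact threshold for attainment of the value throughout the class.
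\end{abstract}

\section{Introduction}\label{sec:intro}

The Hessian of a stochastic LQ cost governs the solvability of the optimality system and the convergence of gradient methods. For an expected cost it is self-adjoint on the square-integrable controls, and uniform convexity places its spectrum on the positive half-line. A recursive cost, defined by a backward stochastic differential equation (BSDE) as in \citet{DuffieEpstein1992} and \citet{ElKarouiPengQuenez1997}, involves two measures. Control energy is measured under the physical probability $\Pp$, whereas a linear generator evaluates costs under an equivalent probability $\Qq$. The state and adjoint equations can be solved under either measure. The Hessian therefore acts on two different Hilbert spaces, and on the physical one it need not be self-adjoint. This paper determines how far its physical spectrum can spread.

For expected costs with random coefficients, Hamiltonian systems and Riccati equations are studied by \citet{Bismut1976} and \citet{Tang2003}, and under uniform convexity by \citet{SunXiongYong2021}. With jumps, \citet{ZhangDongMeng2020} treat definite weights. \citet{DingWenXiongZhang2026} treat uniformly convex problems without any invertibility condition on the jump map. In these works one measure defines both the cost and the control space.

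For linear recursive costs, \citet{LiYong2026} compute the Hessian and characterize open-loop solvability by a forward--backward system, with Brownian noise and deterministic coefficients. The closest work is \citet{MaLiuMeng2026}, whose model we adopt. They reduce the recursive jump problem with random coefficients to an LQ problem under $\Qq$ and solve its Riccati equation. They point out that the two control spaces can differ, and show that the value is attained exactly when the $\Qq$-optimizer has finite physical energy. A bounded feedback gain or a higher moment suffices for this, and their first-order conditions under $\Pp$ are verified for bounded gains. Their distinction between the two spaces suggests the spectral question, which to our knowledge has not been raised before.

The answer has a counterpart in matrix theory. \citet{DemkoMossSmith1984} show that the inverse of a positive definite tridiagonal matrix with condition number $K$ decays away from the diagonal at the rate $(\sqrt K-1)/(\sqrt K+1)$. Conjugation by exponential weights goes back to \citet{CombesThomas1973}. It turns the spectrum of the discrete Laplacian into an ellipse, as in the model of \citet{HatanoNelson1996}; see also \citet{TrefethenEmbree2005}. We borrow these ideas, together with interpolation of analytic families \citep{Stein1956} and the tridiagonal worst-case quadratic of \citet{Nesterov2004}. The number of jumps plays the role of the matrix index.

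Two difficulties separate the control problem from the matrix case. The Hessian is not banded in the number of jumps, since a control affects the state after all later jumps, so the polynomial argument for band matrices does not apply directly. Moreover, $k$ jumps occur with factorially small probability. It is therefore not evident that any problem with bounded coefficients can respond to a merely exponential weight in $k$.

There are three results. First, if the spectrum under $\Qq$ lies in $[\delta,\Delta]$, the physical spectrum lies in an explicit ellipse with these foci. Its size depends only on the ratio $1+\eta$ of the two jump intensities. We identify exactly which points outside $[\delta,\Delta]$ are spectral for some problem with these bounds (Theorem~\ref{thm:spectrum}). Second, for $\delta>0$ and $K=\Delta/\delta$, the Hamiltonian system is well posed in $L^2(\Pp)$ for all these problems if and only if
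\begin{equation}\label{eq:window}
\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2<1+\eta(e)<\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^2
\quad\text{for almost every mark }e
\end{equation}
(Theorem~\ref{thm:wellposed}). The same condition is exact for geometric convergence of the gradient method in the physical norm, and for the first-order system of \citet{MaLiuMeng2026} without a bound on the gain. Third, the two sides of \eqref{eq:window} fail differently. Beyond the upper limit there can be nonoptimal extremals, while at or below the lower limit there may be no extremal at all (Theorem~\ref{thm:sides}).

Throughout, the jump activity is finite, the coefficients are bounded, and the generator's Brownian and jump coefficients are deterministic. Sharpness refers to the class of problems with given $\delta,\Delta$; an individual problem may behave better.

Section~\ref{sec:setting} defines the physical Hessian. Section~\ref{sec:resolvent} proves the resolvent estimate and Section~\ref{sec:extremal} constructs the extremal problem. Section~\ref{sec:main} derives the main theorems and Section~\ref{sec:example} illustrates them. Appendix~\ref{app:multiplier} treats the first-order system in multiplier form.

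\section{The model, weighted spaces, and the physical Hessian}\label{sec:setting}

\subsection{The state equation and the recursive cost}

Fix $T\in(0,\infty)$. Under $\Pp$, let $W$ be a scalar Brownian motion and $\mu$ an independent Poisson random measure with compensator $\nu(\mathrm de)\dd s$. Here $\nu$ is a finite measure on a standard Borel space $\Zm$. Write $\widetilde\mu$ for the compensated measure and $(\cF_t)$ for the augmented filtration of $(W,\mu)$. For a matrix coefficient, $\|\cdot\|_\infty$ is the essential supremum of the operator norm. For $\mathbb M\sim\Pp$, let $\cU_{\mathbb M}[t,T]$ be the space of predictable $m$-dimensional controls with $\E^{\mathbb M}\int_t^T|u|^2\dd s<\infty$. The interval is omitted when it is $[0,T]$ or clear from the context.

The $n$-dimensional state solves
\begin{equation}\label{eq:state}
\mathrm dX=(AX_-+Bu)\dd s+(CX_-+Du)\dd W+\int_{\Zm}(EX_-+Fu)\,\widetilde\mu(\mathrm ds,\mathrm de),\qquad X_t=\xi.
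\end{equation}
Put $\ell(x,u)=x^\tp Qx+2u^\tp Sx+u^\tp Ru$. The recursive cost is $J^{\rm r}(t,\xi;u)=Y_t$, where
\[
-\mathrm dY=\Big[aY+\beta Z+\int_{\Zm}\eta U\dd\nu+\ell(X,u)\Big]\mathrm ds-Z\dd W-\int_{\Zm}U\,\widetilde\mu(\mathrm ds,\mathrm de),
\qquad Y_T=X_T^\tp GX_T.
\]
The following two assumptions are in force throughout.

\begin{assumption}\label{ass:data}
The processes $A,B,C,D,Q,S,R$ and the mark-dependent fields $E,F$ are predictable and bounded. The matrix $G$ is $\cF_T$-measurable and bounded. The weights $Q,R,G$ are symmetric.
\end{assumption}

\begin{assumption}\label{ass:generator}
The scalar process $a$ is predictable and bounded. The functions $\beta:[0,T]\to\R$ and $\eta:\Zm\to\R$ are deterministic, Borel and bounded, and $\inf(1+\eta)>0$.
\end{assumption}

Let $\cE$ be the stochastic exponential of $\int\beta\dd W+\iint\eta\dd\widetilde\mu$, and set $\mathrm d\Qq=\cE_T\dd\Pp$. Under $\Qq$, the process $W^\circ=W-\int\beta\dd s$ is a Brownian motion and $\mu$ has intensity $\nu^\circ=(1+\eta)\nu$. Its compensated version is $\widetilde\mu^\circ$. In terms of $W^\circ$ and $\widetilde\mu^\circ$, equation \eqref{eq:state} keeps its form, with $A,B$ replaced by
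\[
A^\circ=A+\beta C+\int_{\Zm}\eta E\dd\nu,\qquad B^\circ=B+\beta D+\int_{\Zm}\eta F\dd\nu.
\]
Put $\kappa_t=\exp\int_0^ta\dd s$, $(\widehat Q,\widehat S,\widehat R)=\kappa(Q,S,R)$ and $\widehat G=\kappa_TG$, and define
\[
\widehat J(t,\xi;u)=\E^{\Qq}\Big[X_T^\tp\widehat GX_T+\int_t^T\kappa\,\ell(X,u)\dd s\,\Big|\,\cF_t\Big].
\]
The recursive problem is posed for $\xi$ and $u$ that are square integrable under both measures. For such data, \citet[Section~3]{MaLiuMeng2026} prove that the BSDE has a unique solution for which $\kappa Y+\int\kappa\ell\dd s$ is of class (D) under $\Qq$, and that $J^{\rm r}=\kappa_t^{-1}\widehat J$. We use nothing else about this BSDE.

\begin{definition}\label{def:class}
Fix the noise, the horizon and $(a,\beta,\eta)$. For real $\delta<\Delta$, the class $\Cl$ consists of all problems, in all dimensions $n,m$, that satisfy Assumption~\ref{ass:data} and
\begin{equation}\label{eq:bounds}
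\delta\,\E^{\Qq}\int_0^T|u|^2\dd s\le\widehat J(0,0;u)\le\Delta\,\E^{\Qq}\int_0^T|u|^2\dd s,\qquad u\in\cU_{\Qq}.
\end{equation}
\end{definition}

Every problem belongs to some such class, and $\delta>0$ means uniform convexity under $\Qq$. From now on all problems belong to $\Cl$. Set
\[
c_0=\frac{\delta+\Delta}2,\qquad c=\frac{\Delta-\delta}4.
\]
Each $z\in\Cc$ can be written as $c_0+c(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$, and we put $\rho(z)=|\zeta|$. The function $\rho$ is continuous and equals one exactly on $[\delta,\Delta]$. The filled Bernstein ellipse
\[
\Ell(\bar\rho)=\{z:\rho(z)\le\bar\rho\}
\]
has foci $\delta,\Delta$ and semi-axes $c(\bar\rho\pm\bar\rho^{-1})$. When $\delta>0$, we write
\begin{equation}\label{eq:rho0}
K=\frac\Delta\delta,\qquad\rho_0=\rho(0)=\frac{\sqrt K+1}{\sqrt K-1},\qquad\text{so that}\quad\rho_0+\rho_0^{-1}=\frac{c_0}c.
\end{equation}

\subsection{Exponential weights}

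An \emph{exponential weight} is a process
\[
w_s=\exp\Big\{\int_0^sb\dd W^\circ+\int_0^s\!\!\int_{\Zm}\gamma\dd\mu\Big\},
\]
where $b:[0,T]\to\R$ and $\gamma:\Zm\to\R$ are deterministic, Borel and bounded. Real powers of $w$ are again exponential weights. Put
\[
m_w(s)=\E^{\Qq}w_s^2=\exp\Big\{2\int_0^sb^2+s\int_{\Zm}(\mathrm e^{2\gamma}-1)\dd\nu^\circ\Big\}.
\]
Then $w^2/m_w$ is the density process of a probability $\Qq_w$ with respect to $\Qq$. Under $\Qq_w$, the process $W^\circ-2\int b\dd s$ is a Brownian motion and $\mu$ is an independent Poisson measure of intensity $\mathrm e^{2\gamma}\nu^\circ$. These two noises still generate $(\cF_t)$.

For an interval $I$, let $\cU_w(I)$ be the space of predictable controls for which
\[
\|u\|_w^2=\E^{\Qq}\int_Iw_s^2|u_s|^2\dd s=\int_Im_w(s)\,\E^{\Qq_w}|u_s|^2\dd s
\]
is finite. It is $\cU_{\Qq_w}(I)$ with an equivalent norm. We drop the subscript of the norm when $w=1$. The \emph{physical weight} $\pi$ has parameters
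\begin{equation}\label{eq:pi}
b_\pi=-\tfrac12\beta,\qquad\gamma_\pi=-\tfrac12\log(1+\eta).
\end{equation}
It satisfies $\pi^2/m_\pi=1/\cE$, so $\Qq_\pi=\Pp$ and $\cU_\pi=\cU_{\Pp}$.

For spectral statements all spaces are complexified. The bilinear pairing $[u,v]=\E^{\Qq}\int_Iu^\tp v\dd s$ identifies $\cU_{1/w}(I)$ isometrically with the dual of $\cU_w(I)$. Bounded controls are dense in each of these spaces.

\subsection{The Hessian in a weighted space}

The adjoint equation of the transformed problem is
\begin{equation}\label{eq:adjoint}
\left\{\begin{aligned}
\mathrm dp={}&-\Big[(A^\circ)^\tp p_-+C^\tp q+\int_{\Zm}E^\tp r\dd\nu^\circ+\widehat QX_-+\widehat S^\tp u\Big]\mathrm ds
+q\dd W^\circ+\int_{\Zm}r\,\widetilde\mu^\circ(\mathrm ds,\mathrm de),\\
p_T={}&\widehat GX_T.
\end{aligned}\right.
\end{equation}
Written with the noises of $\Qq_w$, both \eqref{eq:state} and \eqref{eq:adjoint} are linear equations with bounded coefficients. Let $\xi\in L^2_{\cF_t}(\Qq_w)$ and $u\in\cU_w[t,T]$. The two equations then have unique solutions with
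\[
\E^{\Qq_w}\Big[\sup_s\big(|X_s|^2+|p_s|^2\big)+\int_t^T\Big(|q|^2+\int_{\Zm}|r|^2\dd\nu\Big)\mathrm ds\Big]
\le L_w\,\E^{\Qq_w}\Big[|\xi|^2+\int_t^T|u|^2\dd s\Big],
\]
where $L_w$ does not depend on $t$; see \citet{TangLi1994} or \citet[Lemma~2.2]{DingWenXiongZhang2026}. Hence
\[
\cG_w^t(\xi,u)=(B^\circ)^\tp p_-+D^\tp q+\int_{\Zm}F^\tp r\dd\nu^\circ+\widehat SX_-+\widehat Ru
\]
defines a bounded linear map into $\cU_w[t,T]$. Put $\cH_w^tu=\cG_w^t(0,u)$. We omit $t$ when $t=0$ and $w$ when $w=1$.

\begin{definition}\label{def:hessian}
The \emph{physical Hessian} is the operator $\cH_\pi$ on $\cU_{\Pp}$. The \emph{physical Hamiltonian system} with source $f\in\cU_{\Pp}[t,T]$ consists of \eqref{eq:state}, \eqref{eq:adjoint} and $\cG_\pi^t(\xi,u)=f$, with all unknowns square integrable under $\Pp$. For $f=0$, its controls are called \emph{physical extremals}.
\end{definition}

The next lemma shows that $\cG_w^t$ is half the gradient of the cost, whichever weight is used. For pairs $(\xi,u)$ and $(\xi',v)$ with states $X$ and $X'$, set
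\begin{equation}\label{eq:form}
\mathfrak b^t(\xi,u;\xi',v)=\E^{\Qq}\Big[X_T'^\tp\widehat GX_T+\int_t^T\big(X'^\tp\widehat QX+v^\tp\widehat SX+u^\tp\widehat SX'+v^\tp\widehat Ru\big)\dd s\Big].
\end{equation}

\begin{lemma}\label{lem:duality}
If $(\xi,u)$ is square integrable under $\Qq_w$ and $(\xi',v)$ under $\Qq_{1/w}$, then
\begin{equation}\label{eq:duality}
\E^{\Qq}[p_t^\tp\xi']+[\cG_w^t(\xi,u),v]=\mathfrak b^t(\xi,u;\xi',v).
\end{equation}
Consequently, $p_t$ and $\cG_w^t(\xi,u)$ are the same for all weights under which $(\xi,u)$ is square integrable. Moreover, $\cH_{1/w}^t$ is the Banach adjoint of $\cH_w^t$.
\end{lemma}

\begin{proof}
By the product rule, $p^\tp X'$ is the sum of a $\Qq$-local martingale and the time integral of
\[
v^\tp\big(\cG_w^t(\xi,u)-\widehat SX-\widehat Ru\big)-X'^\tp\big(\widehat QX+\widehat S^\tp u\big).
\]
Indeed, the Brownian integrand is pathwise square integrable and the jump integrand is pathwise integrable. The drift is $\mathrm ds\otimes\mathrm d\Qq$-integrable by Cauchy--Schwarz with the weights $w$ and $1/w$. For every stopping time $\tau\in[t,T]$,
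\[
2|p_\tau||X'_\tau|\le w_\tau^2|p_\tau|^2+w_\tau^{-2}|X'_\tau|^2
\le L_w\,\E^{\Qq}\Big[w_T^2\sup_s|p_s|^2+w_T^{-2}\sup_s|X'_s|^2\,\Big|\,\cF_\tau\Big].
\]
The local martingale is therefore of class (D), and taking expectations gives \eqref{eq:duality}.

The state does not depend on the equivalent measure used to construct it. Testing with bounded $(\xi',v)$ thus proves independence of the weight. The last assertion follows from the symmetry of $\mathfrak b^t$.
\end{proof}

In particular, $\cH_\pi$ is the unique bounded operator on $\cU_{\Pp}$ that agrees with $\cH$ on bounded controls. Each $\cH^t$ is a compression of the self-adjoint operator $\cH$, so its spectrum lies in $[\delta,\Delta]$. If $\delta>0$, the unique minimizer of $\widehat J(t,\xi;\cdot)$ over $\cU_{\Qq}[t,T]$ is
\begin{equation}\label{eq:optimizer}
u^*=-(\cH^t)^{-1}\cG^t(\xi,0).
\end{equation}
Indeed, $\E^{\Qq}\big[\1_O\big(\widehat J(t,\xi;u^*+v)-\widehat J(t,\xi;u^*)\big)\big]=[\cH^t\1_Ov,\1_Ov]$ for every $O\in\cF_t$.

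\section{Resolvent estimates in weighted spaces}\label{sec:resolvent}

Call $z\in\Cc$ \emph{$w$-regular on $[t,T]$} if $\cH^t-z$ and $\cH_w^t-z$ are both invertible and their inverses agree on $\cU_{\Qq}\cap\cU_w$. We first prove regularity for large $|z|$ by eliminating short time intervals one after another. Interpolation then turns this crude bound into the exact one.

Let $\Zm_F$ be a Borel set of marks outside which $F$ vanishes almost everywhere, and define
\begin{equation}\label{eq:Gamma}
\Gamma(w)=1+\|D\|_\infty\Big(\int_{\Zm_F}\mathrm e^{2|\gamma|}\dd\nu^\circ\Big)^{1/2}.
\end{equation}
The constants $L_0,L_1,L_2$ below depend on the problem but not on $w$. Constants in $O(\cdot)$ may also depend on $w$, but not on the interval, the controls or $z$.

\subsection{Short intervals and large spectral parameters}

\begin{lemma}\label{lem:short}
Let $I=[t,t']\subset[0,T]$ have length $h\le1$. Let $u,v$ be controls on $I$ with $\|u\|_w=\|v\|_{1/w}=1$, and let $X^u,X^v$ be their states started from zero at $t$. Then $\|X^u\|_w+\|X^v\|_{1/w}=O(\sqrt h)$ and
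\begin{equation}\label{eq:short}
\E^{\Qq}\big[|X^u_{t'}|\,|X^v_{t'}|\big]\le L_1\Gamma(w)+O(\sqrt h).
\end{equation}
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the norm of $L^2(\Qq)$. On $I$ we have $m_w(s)/m_w(s')=1+O(h)$. The state estimate under $\Qq_w$ gives $\sup_{s\in I}\|w_sX_s^u\|_2=O(1)$. Integrating over $I$, and arguing likewise for $v$, proves the first assertion.

Define
\begin{gather*}
M^u=\int_IDu\dd W^\circ,\qquad V^u_s=\int_t^s\!\!\int_{\Zm}|Fu|\dd\mu,\\
\Xi^u=\int_I\Big(A^\circ X^u+B^\circ u-\int_{\Zm}Fu\dd\nu^\circ\Big)\mathrm ds+\int_ICX^u_-\dd W^\circ+\int_I\!\int_{\Zm}EX^u_-\dd\widetilde\mu^\circ.
\end{gather*}
Then $|X^u_{t'}|\le|M^u|+V^u_{t'}+|\Xi^u|$. Apply the It\^o isometries under $\Qq_w$, and estimate all time integrals, including the Girsanov corrections, by Cauchy--Schwarz. This gives
\begin{gather*}
\|w_{t'}\Xi^u\|_2=O(\sqrt h),\qquad\|w_{t'}M^u\|_2\le\|D\|_\infty+O(\sqrt h),\\
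\sup_{s\in I}\|w_sV_s^u\|_2\le\|F\|_\infty\Big(\int_{\Zm_F}\mathrm e^{2\gamma}\dd\nu^\circ\Big)^{1/2}+O(\sqrt h).
\end{gather*}
The same bounds hold for $v$, with $1/w$ and $-\gamma$. By Cauchy--Schwarz, every product except $V^u_{t'}V^v_{t'}$ obeys a bound of the form \eqref{eq:short}.

For the remaining product we use the product rule and compensate under $\Qq$:
\[
\E^{\Qq}[V^u_{t'}V^v_{t'}]=\E^{\Qq}\int_I\!\int_{\Zm}\big(|Fu||Fv|+V^u_-|Fv|+V^v_-|Fu|\big)\dd\nu^\circ\dd s
\le\|F\|_\infty^2\nu^\circ(\Zm)+O(\sqrt h).
\]
Here we used $\|V^u\|_w+\|V^v\|_{1/w}=O(\sqrt h)$.
\end{proof}

The weights cancel at a common jump. This is why \eqref{eq:short} contains one power of $\mathrm e^{|\gamma|}$ and not two, which is essential for the sharp result.

\begin{lemma}\label{lem:large}
There is $L_0$ such that, for every exponential weight $w$, each $z$ with $|z|\ge L_0\Gamma(w)$ is $w$-regular on every interval $[t,T]$.
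\end{lemma}

\begin{proof}
Assume $|z|\ge1+|\delta|+|\Delta|$. Then $\|(\cH^t-z)^{-1}\|\le1$ for every $t$.

\emph{Step 1: a bounded continuation matrix.}
For $t'<T$ and $\xi\in L^2_{\cF_{t'}}(\Qq)$, put
\[
u^\xi=-(\cH^{t'}-z)^{-1}\cG^{t'}(\xi,0),
\]
and let $p$ be the adjoint process of $(\xi,u^\xi)$. The map $\xi\mapsto p_{t'}$ is bounded on $L^2_{\cF_{t'}}(\Qq)$ by a constant $L_2\ge\|\widehat G\|_\infty$ independent of $t'$ and $z$. By uniqueness, it commutes with multiplication by bounded $\cF_{t'}$-measurable scalars. It is therefore multiplication by an $\cF_{t'}$-measurable complex matrix $\Pi_{t'}$, whose columns are the images of the coordinate vectors. Testing with $\1_Ox$, for $O\in\cF_{t'}$ and $x\in\Cc^n$, gives $\|\Pi_{t'}\|_\infty\le L_2$. Set $\Pi_T=\widehat G$.

If $z$ is $w$-regular on $[t',T]$, the same construction defines a bounded map on $L^2_{\cF_{t'}}(\Qq_w)$. By Lemma~\ref{lem:duality}, it agrees with the first map on bounded $\xi$. By density it is also multiplication by $\Pi_{t'}$. Thus its bound $L_2$ does not depend on $w$.

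\emph{Step 2: the Schur complement.}
Suppose that $t'=T$ or that $z$ is $w$-regular on $[t',T]$. Let $I=[t,t']$ have length at most $h\le1$. On $\cU_w(I)\oplus\cU_w[t',T]$, write
\[
\cH^t_w=\begin{pmatrix}\cH_{11}&\cH_{12}\\\cH_{21}&\cH_w^{t'}\end{pmatrix},\qquad
\cT_w=\cH_{11}-\cH_{12}(\cH_w^{t'}-z)^{-1}\cH_{21}.
\]
If $t'=T$, put $\cT_w=\cH_w^t$. For $u\in\cU_w(I)$ and $\xi=X^u_{t'}$, we have $\cH_{21}u=\cG_w^{t'}(\xi,0)$. Hence $\cT_wu$ is the restriction to $I$ of $\cH_w^t$ applied to the concatenation of $u$ and $u^\xi$. The adjoint process of this control satisfies $p_{t'}=\Pi_{t'}X^u_{t'}$. The calculation in Lemma~\ref{lem:duality}, carried out on $I$, yields
\begin{equation}\label{eq:schur}
[\cT_wu,v]=\E^{\Qq}\Big[(X^v_{t'})^\tp\Pi_{t'}X^u_{t'}+\int_I\big((X^v)^\tp\widehat QX^u+v^\tp\widehat SX^u+u^\tp\widehat SX^v+v^\tp\widehat Ru\big)\dd s\Big]
\end{equation}
for $v\in\cU_{1/w}(I)$. By Lemma~\ref{lem:short}, the norm of $\cT_w$ on $\cU_w(I)$ is at most
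\[
L_1L_2\Gamma(w)+\|\widehat R\|_\infty+O(\sqrt h).
\]
The same bound holds for $\cT_1$ on $\cU_{\Qq}(I)$, since $\Gamma(1)\le\Gamma(w)$.

\emph{Step 3: backward induction.}
Take $L_0=L_1L_2+\|\widehat R\|_\infty+|\delta|+|\Delta|+2$. Choose $h$, depending on $w$, so that both $O(\sqrt h)$ terms are at most one. For $|z|\ge L_0\Gamma(w)$, the Neumann series for $(\cT_w-z)^{-1}$ and $(\cT_1-z)^{-1}$ converge. They agree term by term on $\cU_{\Qq}(I)\cap\cU_w(I)$. The block inversion formula now shows that $z$ is $w$-regular on $[t,T]$. Since $h$ does not depend on $t'$, finitely many steps reach any initial time.
\end{proof}

\subsection{Interpolation in the weight and the spectral parameter}

\begin{theorem}\label{thm:resolvent}
Let $w$ be an exponential weight and $z\notin[\delta,\Delta]$. Suppose that $D=0$, or that
\begin{equation}\label{eq:gamma-condition}
|\gamma(e)|<\log\rho(z)\quad\text{for $\nu$-a.e. }e\in\Zm_F.
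\end{equation}
Then $z$ is $w$-regular on every interval $[t,T]$.
\end{theorem}

\begin{proof}
Write $z=c_0+2c\cosh(l+\mathrm i\theta)$ with $l=\log\rho(z)>0$ and $\theta\in\R$. In either case $\mathrm e^{-l\sigma}\Gamma(w^\sigma)\to0$ as $\sigma\to\infty$; under \eqref{eq:gamma-condition} this follows by dominated convergence. Fix $\sigma>\max(1,1/l)$ so large that
\begin{equation}\label{eq:sigma}
2c\sinh(l\sigma-1)-|c_0|\ge L_0\Gamma(w^\sigma).
\end{equation}
On the strip $0\le\operatorname{Re}\zeta\le\sigma$, define
\[
z(\zeta)=c_0+2c\cosh\big(\sigma^{-1}+(l-\sigma^{-1})\zeta+\mathrm i\theta\big).
\]
Then $z(1)=z$, and the image of the strip is a compact set disjoint from $[\delta,\Delta]$. Thus $(\cH^t-z(\zeta))^{-1}$ is holomorphic and uniformly bounded on $\cU_{\Qq}$.

The image of the line $\operatorname{Re}\zeta=\sigma$ is an ellipse. Since $|\cosh(x+\mathrm iy)|\ge\sinh x$, condition \eqref{eq:sigma} and Lemma~\ref{lem:large} show that all its points are $w^\sigma$-regular. By compactness, the resolvent of $\cH^t_{w^\sigma}$ is uniformly bounded there.

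Let $\mathcal D$ be the set of controls in $\cU_{\Qq}[t,T]$ that vanish outside $\{1/k\le w_-\le k\}$ for some $k$. For $f,g\in\mathcal D$, the function
\[
\Phi(\zeta)=\big[(\cH^t-z(\zeta))^{-1}(w_-^{1-\zeta}f),\;w_-^{\zeta-1}g\big]
\]
is holomorphic and bounded on the closed strip. For $\operatorname{Re}\zeta=x$,
\[
\|w_-^{1-\zeta}f\|_{w^x}=\|f\|_w,\qquad\|w_-^{\zeta-1}g\|_{w^{-x}}=\|g\|_{1/w}.
\]
Hence $|\Phi|\le L\|f\|_w\|g\|_{1/w}$ on both boundary lines, with $L$ independent of $f$ and $g$. The three-lines theorem gives the same bound at $\zeta=1$. Taking the supremum over $g$, we obtain
\[
\|(\cH^t-z)^{-1}f\|_w\le L\|f\|_w,\qquad f\in\mathcal D.
\]
Truncation extends this inequality to $\cU_{\Qq}\cap\cU_w$. This intersection is dense in $\cU_w$ and is invariant under $\cH^t-z$ and its inverse. The continuous extension of that inverse to $\cU_w$ is therefore a two-sided inverse of $\cH_w^t-z$.
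\end{proof}

\begin{corollary}\label{cor:optimizer}
Let $\delta>0$ and suppose that $|\gamma|<\log\rho_0$ a.e.\ on $\Zm_F$. If $\xi\in L^2_{\cF_t}(\Qq)\cap L^2_{\cF_t}(\Qq_w)$, then the optimizer \eqref{eq:optimizer} belongs to $\cU_w[t,T]$. It is the only solution of $\cG_w^t(\xi,u)=0$ in that space.
\end{corollary}

\begin{proof}
The equation reads $\cH_w^tu=-\cG^t(\xi,0)$. Its right side lies in $\cU_{\Qq}\cap\cU_w$ by Lemma~\ref{lem:duality}, and zero is $w$-regular.
\end{proof}

\section{An extremal problem}\label{sec:extremal}

We now construct a problem whose Hessian nearly acts as a discrete Laplacian in the number of jumps. A control used just before a jump moves one state coordinate. Immediately afterwards, a Brownian hedge in the other coordinate can offset its effect on the terminal cost. That hedge is in turn exposed to the next jump.

\subsection{Construction and an approximate shift}

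Fix a Borel set $\Zm_0$ with $\lambda=\nu^\circ(\Zm_0)>0$. Let $N_s=\mu((0,s]\times\Zm_0)$ have jump times $\tau_1,\tau_2,\dots$, with $\tau_0=0$ and $\tau_k=\infty$ if $N_T<k$. Choose $0<h\le\min(1,T/2)$ and put $h_k=4^{-k^2}h$, so that $\sum_{k\ge0}h_k<T$. Define
\[
\Omega_0=\Omega,\qquad\Omega_{k+1}=\Omega_k\cap\{\tau_{k+1}\le\tau_k+h_k\},\qquad
\varepsilon_k=\sgn\big(W^\circ_{\tau_k+h_k}-W^\circ_{\tau_k}\big)\ \text{ on }\Omega_k.
\]
Note that $\tau_k+h_k<T$ on $\Omega_k$. Set $\varepsilon=\varepsilon_k$ on $\Omega_k\setminus\Omega_{k+1}$. Since $N_T<\infty$, this defines an $\cF_T$-measurable sign almost surely.

The \emph{extremal problem for $\Zm_0$} has $n=2$, $m=1$ and
\begin{equation}\label{eq:extremal}
\begin{gathered}
\mathrm dX^1=u\dd W^\circ,\qquad\mathrm dX^2=\lambda^{-1/2}u\,(\mathrm dN-\lambda\dd s),\\
\widehat J(0,x;u)=\E^{\Qq}\Big[\delta\int_0^Tu^2\dd s+c\,(\varepsilon X_T^1-X_T^2)^2\Big].
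\end{gathered}
\end{equation}
Its physical state coefficients are deterministic:
\[
A=C=E=0,\quad D=(1,0)^\tp,\quad F=(0,\lambda^{-1/2}\1_{\Zm_0})^\tp,\quad B=-\beta D-\int_{\Zm}\eta F\dd\nu.
\]
The weights are $Q=S=0$, $R=\delta/\kappa$ and $G=c\kappa_T^{-1}(\varepsilon,-1)^\tp(\varepsilon,-1)$. We take $\Zm_F=\Zm_0$.

The maps $\cI u=\int_0^Tu\dd W^\circ$ and $\cJ u=\lambda^{-1/2}\int_0^Tu(\mathrm dN-\lambda\dd s)$ are isometries from $\cU_{\Qq}$ into $L^2(\Qq)$, and $\cJ^*1=0$. Put $\cV=\cI^*\varepsilon\cJ$ and $x_0=(0,1)^\tp$. Expanding the square gives
\begin{equation}\label{eq:H-extremal}
\cH=c_0-c(\cV+\cV^*),\qquad\cG(x_0,0)=-c\,\cI^*\varepsilon.
\end{equation}
Since $\|\cV\|\le1$, the problem belongs to $\Cl$.

Let $\varphi$ be the standard normal density. On $\Omega_k$, put
\[
g_k(s)=\frac2{\sqrt{\tau_k+h_k-s}}\,\varphi\Big(\frac{W_s^\circ-W_{\tau_k}^\circ}{\sqrt{\tau_k+h_k-s}}\Big),\qquad\tau_k<s<\tau_k+h_k,
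\]
and set $g_k=0$ elsewhere. This is the integrand representing the sign: $\int g_k\dd W^\circ=\varepsilon_k$ on $\Omega_k$. Define recursively
\[
y_0=1,\qquad\phi_k(s)=y_kg_k(s)\1_{\{s\le\tau_{k+1}\}},\qquad y_{k+1}=\lambda^{-1/2}\int_0^T\phi_k\dd N.
\]
The variable $y_k$ is $\cF_{\tau_k}$-measurable and vanishes outside $\Omega_k$. The control $\phi_k$ is predictable and supported in $\{N_-=k\}$. With $\phi_{-1}=0$, define $\psi_k$ by
\begin{equation}\label{eq:jacobi}
\cH\phi_k=c_0\phi_k-c(\phi_{k-1}+\phi_{k+1})+c\psi_k,\qquad k\ge0.
\end{equation}

\begin{lemma}\label{lem:shift}
For every $k\ge0$, we have $\mathrm e^{-\lambda T}\le\|\phi_k\|^2\le1$ and
\begin{equation}\label{eq:errors}
\|\psi_k\|\le16\sqrt{\lambda h}\,2^{-(k-1)^2},\qquad
\big|[\cI^*\varepsilon,\phi_k]-\1_{\{k=0\}}\big|\le8\sqrt{\lambda h}\,2^{-(k-1)^2}.
\end{equation}
If $w$ is an exponential weight with $\gamma=0$ on $\Zm_0$, then $\sup_k\|\phi_k\|_w<\infty$, and $\|\psi_k\|_w$ decays faster than every geometric sequence.
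\end{lemma}

\begin{proof}
All expectations are under $\Qq$, and $\E_k$ denotes conditioning on $\cF_{\tau_k}$ on the event $\Omega_k$.

\emph{Step 1: norms.}
Put $\Lambda_k=\int g_k^2\dd s$. The isometry gives $\E_k\Lambda_k=1$. The martingale $\int g_k\dd W^\circ$ is bounded by one, so its remaining conditional energy is at most one at every time. Therefore
\[
\E_k\Lambda_k^2=2\,\E_k\int g_k(s)^2\,\E\Big[\int_s^Tg_k^2\,\Big|\,\cF_s\Big]\mathrm ds\le2.
\]
Given $\cF_{\tau_k}$, the event $\Omega_{k+1}$ is independent of $\Lambda_k$ and has probability $1-\mathrm e^{-\lambda h_k}\le\lambda h_k$. Outside $\Omega_{k+1}$ we have $\phi_k=y_kg_k$. Hence
\[
\mathrm e^{-\lambda h_k}\E y_k^2\le\|\phi_k\|^2\le\E y_k^2.
\]
The support of $\phi_k$ contains at most one jump of $N$, so compensation gives $\E y_{k+1}^2=\|\phi_k\|^2$. Induction proves the bounds on $\|\phi_k\|$, and $\E y_k^2\le1$.

\emph{Step 2: the shift relation.}
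By the same independence, $\|\phi_k-y_kg_k\|^2\le\E[y_k^2\Lambda_k\1_{\Omega_{k+1}}]\le\lambda h_k$. Also $\cI(y_kg_k)=y_k\varepsilon_k$, and $y_k(\varepsilon_k-\varepsilon)$ vanishes outside $\Omega_{k+1}$. Finally, $\cJ\phi_k-y_{k+1}=-\sqrt\lambda\int\phi_k\dd s$. With $\|\cdot\|_2$ the norm of $L^2(\Qq)$, these facts give
\[
\|\cI\phi_k-\varepsilon y_k\|_2\le3\sqrt{\lambda h_k},\qquad\|\cJ\phi_k-y_{k+1}\|_2\le\sqrt{\lambda h_k}.
\]
It follows that
\begin{equation}\label{eq:intertwine}
\|\varepsilon\cI\phi_0-1\|_2\le3\sqrt{\lambda h},\qquad\|\varepsilon\cI\phi_{k+1}-\cJ\phi_k\|_2\le4\sqrt{\lambda h_k}.
\end{equation}
Apply the contractions $\cI^*\varepsilon$ and $\cJ^*$ to these differences. We obtain
\[
\|\cV^*\phi_0\|\le3\sqrt{\lambda h},\qquad\|\phi_{k+1}-\cV\phi_k\|\le4\sqrt{\lambda h_k},\qquad\|\cV^*\phi_{k+1}-\phi_k\|\le4\sqrt{\lambda h_k}.
\]
With \eqref{eq:H-extremal}, this proves the first bound in \eqref{eq:errors}. The second follows by taking expectations in \eqref{eq:intertwine}, because $[\cI^*\varepsilon,\phi_k]=\E[\varepsilon\cI\phi_k]$ and $\E\cJ\phi_k=0$.

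\emph{Step 3: weighted bounds.}
After $\tau_k$, the ratio $w^2/w_{\tau_k}^2$ solves a linear equation with bounded coefficients and initial value one. Thus
\[
\E_k\sup_{0\le s\le h_k}\big|w^2_{\tau_k+s}/w^2_{\tau_k}-1\big|^2\le L_wh_k.
\]
Conditional Cauchy--Schwarz and Step~1 give
\[
\|\phi_k\|_w^2\le\big(1+\sqrt{2L_wh_k}\big)\,\E[w_{\tau_k}^2y_k^2].
\]
The last expectation equals one for $k=0$. For $k\ge1$, the weight does not jump at $\tau_k$, and compensation shows that the expectation equals $\|\phi_{k-1}\|_w^2$. Since $\sum_k\sqrt{h_k}<\infty$, the norms $\|\phi_k\|_w$ are bounded.

This conclusion also applies to $w^2$. By \eqref{eq:jacobi} and boundedness of $\cH_{w^2}$, the norms $\|\psi_k\|_{w^2}$ are bounded too. The inequality $\|\psi_k\|_w^2\le\|\psi_k\|\,\|\psi_k\|_{w^2}$ and \eqref{eq:errors} finish the proof.
\end{proof}

\subsection{Eigenvalues and loss of solvability}

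For an exponential weight $w$, let $\check w$ be the weight obtained by replacing $\gamma$ with $\gamma\1_{\Zm\setminus\Zm_0}$. For the extremal problem, Theorem~\ref{thm:resolvent} shows that every $z\notin[\delta,\Delta]$ is $\check w$-regular.

\begin{proposition}\label{prop:eigen}
Consider the extremal problem for $\Zm_0$, and let $\bar\rho>1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma\le-\log\bar\rho$ on $\Zm_0$, every $z$ with $1<\rho(z)<\bar\rho$ is an eigenvalue of $\cH_w$. It has an eigenvector outside $\cU_{\Qq}$, which is real when $z$ is real.
\item If $\gamma\le-\log\bar\rho$ on $\Zm_0$, or if $\gamma\ge\log\bar\rho$ on $\Zm_0$, then $\spec\cH_w\supset\Ell(\bar\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a) we have $w\le\bar\rho^{-N}\check w$. Hence $\cU_{\check w}\subset\cU_w$, and $\|\phi_k\|_w\le L\bar\rho^{-k}$ by Lemma~\ref{lem:shift}. Write $z=c_0-c(\zeta+\zeta^{-1})$ with $|\zeta|=\rho(z)$, and put $\alpha_k=\zeta^{k+1}-\zeta^{-k-1}$. Then
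\[
\alpha_{-1}=0,\qquad c_0\alpha_k-c(\alpha_{k-1}+\alpha_{k+1})=z\alpha_k.
\]
The series $v=\sum_{k\ge0}\alpha_k\phi_k$ converges absolutely in $\cU_w$. Its sum is not in $\cU_{\Qq}$, because the supports are disjoint, $\|\phi_k\|$ is bounded below and $|\alpha_k|\to\infty$. By \eqref{eq:jacobi} and Lemma~\ref{lem:shift},
\[
(\cH_w-z)v=c\sum_{k\ge0}\alpha_k\psi_k=:f\in\cU_{\Qq}\cap\cU_{\check w}.
\]
Since $z$ is $\check w$-regular, $v'=(\cH-z)^{-1}f$ lies in $\cU_{\Qq}\cap\cU_{\check w}\subset\cU_w$. Lemma~\ref{lem:duality} gives $(\cH_w-z)v'=f$. Thus $v-v'$ is the required eigenvector. If $z$ is real, so are $\zeta$, $v$ and $v'$.

The first case of (b) follows because the spectrum is closed. For the second, apply the first to $1/w$; an operator and its Banach adjoint have the same spectrum.
\end{proof}

\begin{proposition}\label{prop:nonexistence}
Let $\delta>0$, and consider the extremal problem for $\Zm_0$ with $h$ so small that
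\begin{equation}\label{eq:small-h}
24\sqrt{K\lambda h}\sum_{j\ge0}(j+1)\rho_0^j\,2^{-(j-1)^2}\le\tfrac12.
\end{equation}
If $\gamma\ge\log\rho_0$ on $\Zm_0$, the optimizer $u^*$ at $(0,x_0)$ is not in $\cU_w$. Moreover, $\cG_w(x_0,u)=0$ has no solution in $\cU_w$.
\end{proposition}

\begin{proof}
Comparison with the zero control gives $\delta\|u^*\|^2\le c$, so $\|u^*\|\le\sqrt K$. Put $\alpha_k=[u^*,\phi_k]$ for $k\ge0$, and $\alpha_{-1}=1$. Test $\cH u^*=c\,\cI^*\varepsilon$ against $\phi_k$. Equations \eqref{eq:rho0}, \eqref{eq:jacobi} and \eqref{eq:errors} yield
\[
(\rho_0+\rho_0^{-1})\alpha_k-\alpha_{k-1}-\alpha_{k+1}=\theta_k,\qquad|\theta_k|\le24\sqrt{K\lambda h}\,2^{-(k-1)^2}.
\]
The bounded sequence $d_k=\rho_0\alpha_k-\alpha_{k-1}$ satisfies $d_k-\rho_0^{-1}d_{k+1}=\theta_k$. Therefore $d_k=\sum_{j\ge k}\rho_0^{k-j}\theta_j$. Telescoping and \eqref{eq:small-h} give
\[
|\rho_0^{k+1}\alpha_k-1|=\Big|\sum_{i=0}^k\rho_0^id_i\Big|\le\sum_{j\ge0}(j+1)\rho_0^j|\theta_j|\le\tfrac12.
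\]
Since $w\ge\rho_0^N\check w$, Lemma~\ref{lem:shift} applied to $1/\check w$ gives $\|\phi_k\|_{1/w}\le L\rho_0^{-k}$. Hence
\[
\tfrac12\rho_0^{-k-1}\le\alpha_k\le L\rho_0^{-k}\,\|u^*\1_{\{N_-=k\}}\|_w.
\]
Each of the disjoint sets $\{N_-=k\}$ thus carries weighted energy at least $(2L\rho_0)^{-2}$, and $u^*\notin\cU_w$.

Finally, $\cU_w\subset\cU_{\check w}$. By Corollary~\ref{cor:optimizer} applied to $\check w$, a solution in $\cU_w$ would equal $u^*$.
\end{proof}

\section{The physical spectrum and the Hamiltonian system}\label{sec:main}

We now specialize to the physical weight \eqref{eq:pi}. Put
\[
\rho_\eta=\exp\big(\tfrac12\|\log(1+\eta)\|_{L^\infty(\nu)}\big).
\]

\subsection{The spectral ellipse}

\begin{theorem}\label{thm:spectrum}
Let Assumption~\ref{ass:generator} hold and let $\delta<\Delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A point $z\notin[\delta,\Delta]$ lies in the resolvent set of $\cH_\pi$ for every problem in $\Cl$ if and only if
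\begin{equation}\label{eq:z-window}
\rho(z)^{-2}<1+\eta(e)<\rho(z)^2\quad\text{for $\nu$-a.e. }e.
\end{equation}
\item Every problem in $\Cl$ satisfies $\spec\cH_\pi\subset\Ell(\rho_\eta)$. If $\rho_\eta>1$, no smaller closed set has this property.
\item Suppose that $\rho_\eta>1$ and that $|\log(1+\eta)|$ attains its essential supremum on a set of positive measure, as it does for finitely many marks. Then $\spec\cH_\pi=\Ell(\rho_\eta)$ for a problem in $\Cl$ with $n=2$, $m=1$ and deterministic state coefficients.
\item If a problem in $\Cl$ has $D=0$ or $\eta F=0$, then $\spec\cH_\pi\subset[\delta,\Delta]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{eq:z-window} says that $|\gamma_\pi|<\log\rho(z)$ almost everywhere. Theorem~\ref{thm:resolvent} gives sufficiency in (a), and hence the inclusion in (b). It also gives (d), where we take $\Zm_F=\{\eta=0\}$ if $\eta F=0$.

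Let $\bar\rho>1$ and suppose that $\nu\{|\gamma_\pi|\ge\log\bar\rho\}>0$. One of the sets $\{\gamma_\pi\le-\log\bar\rho\}$ and $\{\gamma_\pi\ge\log\bar\rho\}$ has positive measure; call it $\Zm_0$. By Proposition~\ref{prop:eigen}(b), its extremal problem has $\spec\cH_\pi\supset\Ell(\bar\rho)$. The choice $\bar\rho=\rho(z)$ proves necessity in (a). Letting $\bar\rho\uparrow\rho_\eta$ completes (b), and $\bar\rho=\rho_\eta$ gives (c).
\end{proof}

\begin{remark}\label{rem:deterministic}
The spectrum also stays in $[\delta,\Delta]$ when the state coefficients and $\widehat Q,\widehat S,\widehat R,\widehat G$ are deterministic. In Lemma~\ref{lem:large}, the control $u^\xi$ is given by a Neumann series. For constant $\xi$, each term is adapted to the noise increments after $t'$, so $\Pi_{t'}$ is deterministic. The product rule then bounds the expectation of the terminal term in \eqref{eq:schur} by $L\,\E^{\Qq}\int_I(|u|+|X^u|)(|v|+|X^v|)\dd s$, with $L$ independent of $w$. Thus Lemma~\ref{lem:large} holds with $\Gamma\equiv1$, and the proof of Theorem~\ref{thm:resolvent} applies to every $z\notin[\delta,\Delta]$. Spreading therefore requires random data, controlled diffusion and controlled jumps together.
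\end{remark}

\subsection{Well-posedness and gradient iteration}

The gradient iteration with step $\vartheta>0$ is $u_{j+1}=u_j-\vartheta\,\cG_\pi(x,u_j)$. Each step solves one forward and one backward equation under $\Pp$, and the error is multiplied by $I-\vartheta\cH_\pi$.

\begin{theorem}\label{thm:wellposed}
Let Assumption~\ref{ass:generator} hold and let $0<\delta<\Delta$. The following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Condition \eqref{eq:window} holds, that is, $\rho_0^{-2}<1+\eta<\rho_0^2$ $\nu$-a.e.
\item For every problem in $\Cl$, the physical Hamiltonian system has exactly one solution for all $t<T$, $\xi\in L^2_{\cF_t}(\Pp)$ and $f\in\cU_{\Pp}[t,T]$.
\item For every problem in $\Cl$, there is $\vartheta>0$ such that $I-\vartheta\cH_\pi$ has spectral radius less than one.
\end{enumerate}
In that case the step $\vartheta=2/(\delta+\Delta)$ always works, and its spectral radius is at most
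\begin{equation}\label{eq:rate}
\frac{K-1}{K+1}\cdot\frac{\rho_\eta+\rho_\eta^{-1}}2.
\end{equation}
This bound is attained under the hypotheses of Theorem~\ref{thm:spectrum}\textup{(c)}.
\end{theorem}

\begin{proof}
The system is equivalent to $\cH_\pi^tu=f-\cG_\pi^t(\xi,0)$. Thus (i) implies (ii) by Theorem~\ref{thm:resolvent}. Each of (ii) and (iii) makes $\cH_\pi$ invertible, and so implies (i) by Theorem~\ref{thm:spectrum}(a).

Under (i), every $z$ with $\rho(z)\ge\rho_0$ satisfies \eqref{eq:z-window}. The compact set $\spec\cH_\pi$ therefore lies in $\Ell(\bar\rho)$ for some $\bar\rho<\rho_0$ with $\bar\rho\le\rho_\eta$. By \eqref{eq:rho0},
\[
\max_{z\in\Ell(\bar\rho)}\Big|1-\frac z{c_0}\Big|=\frac{\bar\rho+\bar\rho^{-1}}{\rho_0+\rho_0^{-1}}<1.
\]
This proves (iii) with $\vartheta=1/c_0$, and \eqref{eq:rate}. Equality holds when the spectrum is $\Ell(\rho_\eta)$.
\end{proof}

\subsection{Nonoptimal extremals and nonexistence}

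\begin{theorem}\label{thm:sides}
Let Assumption~\ref{ass:generator} hold and let $0<\delta<\Delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $1+\eta<\rho_0^2$ a.e., then for every problem in $\Cl$ and $x\in\R^n$, any physical extremal at $(0,x)$ is the unique recursive optimizer.
\item If $\nu\{1+\eta>\rho_0^2\}>0$, some problem in $\Cl$ has, at every $(0,x)$, an affine line of physical extremals. One point of the line is the recursive optimizer. All the others have infinite energy under $\Qq$.
\item The recursive value is attained for every problem in $\Cl$, every $t<T$ and every $\xi\in L^2_{\cF_t}(\Pp)\cap L^2_{\cF_t}(\Qq)$ if and only if $1+\eta>\rho_0^{-2}$ a.e. If this fails, some problem in $\Cl$ has neither an optimizer nor a physical extremal at $(0,x_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $w$ have parameters $b_\pi$ and $\gamma=\min(\gamma_\pi,0)$. Then $w\le\pi$, so $\cU_{\Pp}\subset\cU_w$, and $|\gamma|<\log\rho_0$ almost everywhere. By Corollary~\ref{cor:optimizer}, a physical extremal equals $u^*$. It then lies in both control spaces and is the unique recursive optimizer.

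(b) Choose $\bar\rho>\rho_0$ such that $\Zm_0=\{1+\eta\ge\bar\rho^2\}$ has positive measure, and take its extremal problem. Corollary~\ref{cor:optimizer} gives $u^*\in\cU_{\check\pi}\subset\cU_{\Pp}$. Hence $u^*$ is the recursive optimizer and a physical extremal. Proposition~\ref{prop:eigen}(a), with $z=0$, supplies a real $v\in\ker\cH_\pi$ outside $\cU_{\Qq}$. The required line is $u^*+\R v$.

(c) Suppose that $1+\eta>\rho_0^{-2}$ almost everywhere. Let $w$ have parameters $b_\pi$ and $\gamma=\max(\gamma_\pi,0)$, so that $|\gamma|<\log\rho_0$ almost everywhere. The process $\pi/w$ is nonincreasing and at most one. Put $\theta=\pi_t/w_t$. Then $\theta\xi$ is square integrable under $\Qq$ and $\Qq_w$, and its optimizer is $\theta u^*$. Corollary~\ref{cor:optimizer} gives $\theta u^*\in\cU_w[t,T]$. Since $\pi_s\le\theta w_s$ for $s\ge t$, we obtain $u^*\in\cU_{\Pp}[t,T]$, and the value is attained.

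Otherwise, take the extremal problem for $\Zm_0=\{1+\eta\le\rho_0^{-2}\}$, with $h$ as in \eqref{eq:small-h}. Proposition~\ref{prop:nonexistence} applies to $w=\pi$, so there is no physical extremal at $(0,x_0)$. A recursive optimizer would be stationary in all bounded directions. By Lemma~\ref{lem:duality} it would be a physical extremal, so none exists.
\end{proof}

\begin{remark}\label{rem:endpoint}
One endpoint is left open. Suppose that $1+\eta\le\rho_0^2$ almost everywhere, with equality on a set of positive measure. Theorem~\ref{thm:wellposed} shows that well-posedness fails for some problem. We do not decide whether a nonoptimal physical extremal can exist in this case.
\end{remark}

\section{An explicit example}\label{sec:example}

\begin{example}\label{ex:nine}
Take a single mark of unit physical intensity, $a=0$ and any bounded deterministic $\beta$. Let $\delta=1$ and $\Delta=9$. The cost in \eqref{eq:extremal} is
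\[
\E^{\Qq}\Big[\int_0^Tu^2\dd s+2(\varepsilon X_T^1-X_T^2)^2\Big].
\]
Here $\rho_0=2$, and \eqref{eq:window} reads $\frac14<1+\eta<4$. For $\eta\ne0$ the physical spectrum is exactly $\Ell(\rho_\eta)$, on every horizon.

For $\eta=3$ and for $\eta=-\frac34$, it is the filled ellipse with centre $5$ and semi-axes $5$ and $3$. Its boundary passes through zero. In the second case, if \eqref{eq:small-h} holds, there is no physical extremal at $(0,x_0)$.

For $\eta=8$ the semi-axes are $\frac{20}3$ and $\frac{16}3$. Every number in $(-\frac53,0]$ is then an eigenvalue of the physical Hessian, although the cost is a sum of squares with $R=1$.
\end{example}

\begin{remark}\label{rem:moments}
The positive results cannot be obtained from a bounded gain or from higher moments. Let $\delta>0$, let \eqref{eq:small-h} hold, and let $\eta$ be arbitrary. By Proposition~\ref{prop:nonexistence}, the optimizer of the extremal problem at $(0,x_0)$ lies outside $\cU_w$ for $w=\rho_0^N$. The density of $\Qq_w$ has moments of all orders, so H\"older's inequality forces $\E^{\Qq}(\int_0^T|u^*|^2\dd s)^{1+\alpha}=\infty$ for every $\alpha>0$. A bounded feedback would place $u^*$ in every $\cU_w$, so no bounded feedback generates $u^*$. Nevertheless, the problem is physically well posed whenever \eqref{eq:window} holds.
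\end{remark}

\section{Conclusion}\label{sec:conclusion}

Within the bounded, finite-activity model, a deterministic change of Brownian drift keeps the Hessian's spectrum in its original interval. A change of jump intensity can spread it over a Bernstein ellipse, and no further. The ellipse gives the exact range of intensity ratios in which the physical Hamiltonian system is well posed for all uniformly convex problems with a given condition-number bound. The endpoint in Remark~\ref{rem:endpoint}, sharpness for a scalar state, and infinite jump activity remain to be studied.

\appendix
\section{The first-order system in multiplier form}\label{app:multiplier}

\citet[Appendix~A]{MaLiuMeng2026} write the first-order conditions with the original state coefficients and the multiplier $\chi=\kappa\cE$. At initial time zero, their system consists of \eqref{eq:state} and
\begin{equation}\label{eq:multiplier}
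\left\{\begin{aligned}
&\mathrm d\bar p=-\Big[A^\tp\bar p_-+C^\tp\bar q+\int_{\Zm}E^\tp\bar r\dd\nu+2\chi(QX_-+S^\tp u)\Big]\mathrm ds+\bar q\dd W+\int_{\Zm}\bar r\,\widetilde\mu(\mathrm ds,\mathrm de),\\
&\bar p_T=2\chi_TGX_T,\\
&\Upsilon:=B^\tp\bar p_-+D^\tp\bar q+\int_{\Zm}F^\tp\bar r\dd\nu+2\chi_-(SX_-+Ru)=0.
\end{aligned}\right.
\end{equation}
They obtain a $\Pp$-square-integrable solution when the gain is bounded. Since $\chi$ is in general unbounded, this integrability requirement differs from the one in Definition~\ref{def:hessian}. It leads to the same condition.

\begin{proposition}\label{prop:multiplier}
Let Assumption~\ref{ass:generator} hold and let $0<\delta<\Delta$. The system \eqref{eq:state}, \eqref{eq:multiplier} has a $\Pp$-square-integrable solution $(u,X,\bar p,\bar q,\bar r)$ for every problem in $\Cl$ and every $X_0=x\in\R^n$ if and only if \eqref{eq:window} holds. In that case $u$ can be taken to be the recursive optimizer.
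\end{proposition}

\begin{proof}
Let $u\in\cU_\pi\cap\cU_{1/\pi}$. By Cauchy--Schwarz, $u\in\cU_{\Qq}$. For an $\cF_s$-measurable $\xi$,
\[
\E^{\Pp}|\cE_s\xi|^2=m_\pi(s)\,\E^{\Qq}\big[\pi_s^{-2}|\xi|^2\big].
\]
The state estimate under $\Qq_{1/\pi}$ therefore shows that the data of the BSDE in \eqref{eq:multiplier} are square integrable under $\Pp$. It has a unique square-integrable solution. For bounded $v$ with zero-initial state $X'$, the product rule for $\bar p^\tp X'$ under $\Pp$ gives
\[
\E^{\Pp}\int_0^Tv^\tp\Upsilon\dd s=2\,\mathfrak b^0(x,u;0,v)=2\,[\cG(x,u),v].
\]
For such $u$, it follows that $\Upsilon=0$ if and only if $u=u^*$.

Under \eqref{eq:window}, Corollary~\ref{cor:optimizer} applies to both $\pi$ and $1/\pi$. Hence $u^*\in\cU_\pi\cap\cU_{1/\pi}$, which proves sufficiency.

If \eqref{eq:window} fails, one of the weights $\pi$ and $1/\pi$ has $\gamma\ge\log\rho_0$ on a set $\Zm_0$ of positive measure. Take its extremal problem, with $x=x_0$ and $h$ as in \eqref{eq:small-h}. There $S=0$ and $\chi R=\delta\cE$. For a square-integrable solution, the equation $\Upsilon=0$ gives $\cE_-u\in\cU_{\Pp}$, that is, $u\in\cU_{1/\pi}$. Since also $u\in\cU_\pi$, the first paragraph gives $u=u^*$. This contradicts Proposition~\ref{prop:nonexistence}.
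\end{proof}

\end{document}
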